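# Computation-Risk Tradeoffs for Regression with an Arbitrary Covariance Summary

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound how much any precomputed summary of the sample covariance can speed up linear regression. A procedure may study the design for an unlimited time and keep $m$ bits. It then solves each regression with $k$ adaptive gradient evaluations and unlimited further computation. For Gaussian designs of dimension $p$ and condition number $\kappa$, we prove that its worst-case excess risk, relative to the signal variance, is at least a constant times $\exp\{-C(k+1)(\kappa^{-1/2}+m/p^2)\}$. The bound is unconditional and holds for $k$ up to a constant fraction of $p$. Its exponent is optimal up to a constant when $m\le p^2/\sqrt\kappa$ and when $m\ge Cp^2\log\kappa$. In particular, no preconditioner of $p^2/\sqrt\kappa$ bits improves the worst-case order of convergence of conjugate gradients, however it is built or used.

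## 1. Introduction

When the same covariates appear in many regressions, it is natural to work on the design once and keep something small that makes each later fit cheap. A sparse approximation to the sample covariance is one such object. Others are a low-rank approximation, an incomplete factorization, and a learned preconditioner. Each trades risk against computation in its own way. To know whether one of these tradeoffs can be improved, we need a lower bound that covers all of them.

With design matrix $\mathbb X$ and response $Y$, the least squares estimator is

$$\beta^\circ=S^{-1}b_n,\qquad S=\tfrac1n\mathbb X^T\mathbb X,\qquad b_n=\tfrac1n\mathbb X^TY. \tag{1}$$

Shender & Lafferty (2013) replace $S$ by a thresholded and regularized matrix, whose cost they amortize over regressions. For sparse, diagonally dominant problems this gives near-linear time at a controlled increase in risk. They contrast their method with early stopping, which keeps $S$ and limits the number of iterations. A preconditioned iteration does both, and the combination can be much stronger than either part. For diagonally dominant covariances, a summary of near-linear size removes the condition number from the iteration count altogether.

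We show that nothing like this is possible for general covariances. An $m$-bit summary adds at most $O(m/p^2)$ to the worst-case rate of convergence. For example, with $m=p\operatorname{polylog}p$ bits and $\kappa=p^2$, reducing the risk to a small constant fraction of the signal takes $p/\operatorname{polylog}p$ gradient evaluations. Up to logarithmic factors, this is the number needed to read all of $S$.

Section 2 discusses earlier work. Section 3 states the model and the main theorem, and Section 4 gives the results behind it. Section 5 describes matching procedures. The proofs are in Section 6.

## 2. Related Work

Shender & Lafferty (2013) prove upper bounds over the sparse covariance classes of Bickel & Levina (2008). Their computational model corresponds to $k=0$ below.

Without a summary, the complexity of positive definite systems is well understood. Nemirovsky & Yudin (1983) showed that deterministic methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$ matrix-vector products. For randomized methods, Braverman et al. (2020) proved a bound of $\sqrt\kappa/\operatorname{polylog}\kappa$. Dereziński et al. (2026), building on Chewi et al. (2024), obtained $\Omega(\sqrt\kappa\log(1/\epsilon))$; see also Shamir (2026) and Chen et al. (2026). To our knowledge, these bounds do not allow the algorithm to start with information computed from the matrix. We take from Braverman et al. the idea of using a random matrix whose unqueried part has an explicit conditional law.

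We remove the summary by solving many instances and then guessing it. This is a standard device in complexity theory (Nisan et al., 1999; Chung et al., 2020). Chakraborty et al. (2018) use a related argument for matrix-vector multiplication with stored redundancy. The device needs a success probability below $2^{-m}$, and obtaining one is the main task here.

Our hard instance is a mixture of matrix generalized inverse Gaussian laws. Butler (1998) studied their Schur complements. The convolution identity in Lemma 3 is also known (Barndorff-Nielsen & Halgreen, 1977; Bernadac, 1995). We prove the forms that we need.

## 3. Setup and Overview of Results

Let $Y=\mathbb X\beta^*+\varepsilon$, where the $n$ rows of $\mathbb X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $\mathbb X$. Write $\|x\|_A^2=x^TAx$. The excess risk of $\widehat\beta$ is $\|\widehat\beta-\beta^*\|_\Sigma^2$. We consider the class

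$$\mathcal C(\kappa,r)=\{(\Sigma,\beta^*):\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \ \|\beta^*\|_\Sigma\le r\}.$$

An *$(m,k)$-procedure* has two stages.

1. The offline stage sees $\mathbb X$ and outputs a string of $m$ bits. For the lower bound it may also see $\Sigma$.
2. The online stage sees this string and $b_n$. It chooses $k$ vectors $v$ adaptively, receives each product $Sv$ exactly, and outputs $\widehat\beta$.

Both stages may use arbitrary measurable functions, shared randomness, and the values of $n,p,\kappa,r,\sigma$. A product with $S$ is equivalent to one gradient of the least squares objective.

**Theorem 1.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $n\ge8p$, $\kappa\ge\kappa_0$ and $k+1\le p/24$. For every $(m,k)$-procedure there is $(\Sigma,\beta^*)\in\mathcal C(\kappa,r)$ such that, with probability at least $1/2$,*

$$\|\widehat\beta-\beta^*\|_\Sigma^2\ \ge\ c\min\Big\{\frac{\sigma^2p}{n},\,r^2\Big\}+c\,r^2\exp\Big\{-C(k+1)\Big(\frac1{\sqrt\kappa}+\frac m{p^2}\Big)\Big\}. \tag{2}$$

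*Conversely, suppose that $m\le p^2/\sqrt\kappa$ or $m\ge Cp^2\log\kappa$. Then some $(m,k)$-procedure satisfies the reverse inequality, with other absolute constants, with probability $1-O(e^{-cp})$ throughout $\mathcal C(\kappa,r)$.*

Counting the matrices that $m$ bits can describe does not prove (2). The summary need not describe a matrix at all, since the online stage can combine it with products. Kernel solvers that store only a small core matrix work in this way (Rudi et al., 2017), and Proposition 9 gives an extreme example.

The proof uses a prior under which $S$ has many eigenvalues at each end of its spectrum. We split $S^{-1}$ into the part determined by the products so far and a remainder. Each product adds one degree of freedom to a Wishart matrix hidden in the remainder. After $p/2$ products, this Wishart matrix accounts for nearly the whole trace of $S^{-1}$, so the determined part must have small trace. We then show that each constant factor of accuracy, in each regression, uses up a fixed amount of that trace.

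## 4. Main Results

We make two standing assumptions.

1. $n\ge8p$ and $k+1\le p/24$. In particular, $p\ge24$.
2. A parameter $\tau\in(0,p^2]$ is fixed. It will be of order $p^2/\kappa$.

The symbols $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence

$$\Sigma/9\preceq S\preceq4\Sigma\quad\text{with probability at least }1-2e^{-n/21}\ge0.99. \tag{3}$$

Let $\mu_d(dM)=\det(M)^{-(d+1)/2}dM$ on the $d\times d$ positive definite matrices. This measure is invariant under congruence and inversion. Let $P_\tau$ be the Wishart law with $n$ degrees of freedom and mean $\tau I$. Draw $(\Lambda,A)$ from the probability measure

$$Z(\tau)^{-1}\exp(-\operatorname{tr}A-\operatorname{t r}\Lambda A^{-1})\,\mu_p(dA)\,P_\tau(d\Lambda). \tag{4}$$

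Integrating out $\Lambda$ shows that $A$ has $\mu_p$-density

$$Z(\tau)^{-1}e^{-\operatorname{tr}A}\det\big(I+(2\tau/n)A^{-1}\big)^{-n/2}. \tag{5}$$

**Lemma 2.** *The law (4) has the following properties.*

*(a) There is a prior on $\Sigma$ under which $\mathbb X^T\mathbb X$ has density (5).*

*(b) The event $\mathcal A=\{\frac{\tau}{C_1p}I\preceq A\preceq C_1pI\}$ has probability at least $0.99$.*

*(c) Given any $A\in\mathcal A$, the event $\mathcal B=\{\frac\tau{C_2}I\preceq\Lambda\preceq C_2\tau I\}$ has probability at least $1/2$.*

*(d) $Z(\tau/2)\le2^{p^2/8+p/8+p\sqrt\tau}Z(\tau)$.*

A *solver* is a deterministic algorithm, without a summary, that receives $b$, makes $k$ products with $A$, and outputs $\widehat x$. Its loss is

$$\ell=\|\widehat x-A^{-1}b\|_A^2/p.$$

Fix a solver and put $K=\lfloor p/(4(k+1))\rfloor$. We run the following experiment.

1. Reveal $\Lambda$, and make $\lceil p/8\rceil$ arbitrary products.
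2. Perform $K$ rounds. In each round, reveal a fresh $b\sim N(0,A)$, run the solver, and make one more product with its output. End the round by revealing $A^{-1}b$.
3. Make arbitrary products until their total number is $\lfloor p/2\rfloor$.

We call $b$ *pending* from the time it is revealed until $A^{-1}b$ is revealed. At any time, let $V$ be the span of the vectors multiplied so far and the solutions revealed so far. The transcript determines $A$ on $V$. A request for a product with a vector in $V$ is answered from memory, and a product in a new direction is made instead.

Also writing $V$ for a basis matrix, define

$$H=V(V^TAV)^{-1}V^T,\qquad G=A^{-1}-H,\qquad L=(AV)^\perp,\qquad \Pi=I-HA.$$

The transcript determines $H$, $L$ and $\Pi$. The matrix $G$ vanishes on $AV$ and is positive definite on $L$, so we regard it as an operator on $L$. The map $\Pi$ is the $A$-orthogonal projection onto $L$. Put $d=\dim L$ and $\Gamma=\Pi\Pi^T$, a positive definite operator on $L$.

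**Lemma 3.** *Suppose that $j$ products have been made. Let $\Lambda'$ be the compression to $L$ of $\Lambda+bb^T/2$ if $b$ is pending, and of $\Lambda$ otherwise. Given the transcript, $G$ has $\mu_d$-density proportional to*

$$\det(G)^{N/2}\exp(-\operatorname{tr}\Lambda'G-\operatorname{tr}\Gamma G^{-1}) \tag{6}$$

*for an integer $N$ with $j\le N\le j+K$. This is the law of*

$$G'+\sum_{i=1}^Ng_ig_i^T, \tag{7}$$

*where $G'\succeq0$ and the vectors $g_i\sim N(0,(2\Lambda')^{-1})$ in $L$ are all independent.*

Comparing (7) with Lemma 2(d) limits the trace that any algorithm can uncover.

**Lemma 4.** *At the end of the experiment,* $\ \mathbb E\exp(\tfrac12\operatorname{tr}\Lambda H)\le\exp(p\sqrt\tau+Kp).$

The next lemma says that accuracy costs trace. Call a transcript *regular* if $\mathcal B$ holds and $\|\Gamma\|\le C_1^2p^2/\tau$ at all times so far. Since $\|\Pi\|^2\le\|A\|\|A^{-1}\|$, the transcript is always regular on $\mathcal A\cap\mathcal B$.

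**Lemma 5.** *Let $\Delta$ be the increase in $\operatorname{tr}H$ over the products of one round, and let $y=\sqrt\tau\,\|Gb\|/p$ after its last product. Given the transcript before the round,*

$$\mathbb E\big[y^{-p/64}e^{-C_3\tau\Delta}\,\mathbf 1\{\text{regular after that product}\}\big]\le C^p.$$

Together these lemmas bound a negative moment of the loss whose order is proportional to $p$.

**Theorem 6.** *There is an absolute $a>0$ such that, for any $2^m$ solvers with losses $\ell_1,\dots,\ell_{2^m}$, and for $b\sim N(0,A)$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\max_w\mathbb E\big(\ell_w^{-ap}\mid A\big)\Big]\le\exp\Big\{Cp+8p(k+1)\Big(\frac{\sqrt\tau}p+\frac m{p^2}\Big)\Big\}. \tag{8}$$

Besides Theorem 1, this gives a limit on preconditioning that involves no statistical model.

**Corollary 7.** *Let $\kappa\ge\kappa_0$ and $0<\epsilon\le c$. Consider a randomized algorithm that uses $m$ bits computed from $A$ and $k$ products with $A$. Suppose that for every positive definite $A$ of condition number at most $\kappa$, and every $b$, it achieves $\|\widehat x-A^{-1}b\|_A\le\epsilon\|A^{-1}b\|_A$ with probability at least $1/2$. Then*

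$$k+1\ \ge\ c\min\Big\{p,\ \ \sqrt\kappa\,\log\frac1\epsilon,\ \ \frac{p^2}m\log\frac1\epsilon\Big\}.$$

## 5. Examples

We first give the procedures that prove the converse in Theorem 1.

**Proposition 8.** *Let $n\ge8p$ and $\kappa\ge2$. There are $(m,k)$-procedures whose excess risk on $\mathcal C(\kappa,r)$ is, with probability $1-O(e^{-cp})$, at most*

$$C\min\{\sigma^2p/n,r^2\}+Cr^2e^{-c(k+1)\delta}.$$

*One can take $\delta=\kappa^{-1/2}$ for every $m$, and $\delta=m/p^2$ for $m\ge Cp^2\log\kappa$.*

*Proof.* If $\sigma^2p/n\ge r^2$, output zero. Otherwise, work on the event that (3) holds and $\|\beta^\circ-\beta^*\|_S^2\le4\sigma^2p/n$. Then $\|\beta^\circ\|_S\le4r$, and it suffices to approximate $\beta^\circ$ in the $S$-norm.

The condition number of $S$ is at most $36\kappa$. Thus $k$ conjugate gradient steps give relative error at most $2e^{-k/(3\sqrt\kappa)}$.

For the second bound, the symmetric matrices of norm at most $4$ have an operator norm net with at most $2^m$ points and radius $12\cdot2^{-m/p^2}$. Store the point $P$ nearest to $S$, and iterate $x\leftarrow x+P^{-1}(b_n-Sx)$ from zero. Since $S\succeq I/(9\kappa)$, each step multiplies the error by at most $2^{-m/(2p^2)}$. The first step needs no product. □

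**Diagonally dominant covariances.** If $\Sigma$ is diagonally dominant, it is within a constant spectral factor of a matrix with $O(p)$ nonzero entries (Batson et al., 2012). By (3), so is $S$. The offline stage can store such a matrix in $O(p\log(p\kappa))$ bits. Preconditioned conjugate gradients then attains a constant $\delta$ for every $\kappa$. By Theorem 1, a constant $\delta$ for general ill-conditioned covariances requires $\Omega(p^2)$ bits.

**Summaries of unlimited precision.** Theorem 1 says that $p^2/(k+1)$ bits do not help a procedure with $k$ products. With the same order of *real numbers*, every system can be solved exactly. The construction is a variant of the block Krylov representation of the inverse due to Eberly et al. (2006).

**Proposition 9.** *For every positive definite $S$ and integer $1\le s\le p$, there are $p(s+1)$ real numbers from which $S^{-1}b$ can be computed, for any $b$, with at most $2p/s$ products.*

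*Proof.* Put $D=\lceil p/s\rceil$. Choose a polynomial $q$ of degree less than $D$ that equals $1/\theta$ at each eigenvalue $\theta$ of multiplicity greater than $s$. Sort the remaining orthonormal eigenpairs $(\theta_i,w_i)$, and group them by $i$ modulo $s$. Each group has at most $D$ members, with distinct eigenvalues. Store all eigenvalues and, for each group $g$, the vector $v_g=\sum_{i\in g}w_i$.

Compute $S^lb$ for $l<D$. The numbers $v_g^TS^lb=\sum_{i\in g}\theta_i^l\,w_i^Tb$ determine each $w_i^Tb$ through a Vandermonde system. Let $q_g$, of degree less than $D$, take the value $(\theta_i^{-1}-q(\theta_i))\,w_i^Tb$ at $\theta_i$ for $i\in g$. Then

$$S^{-1}b=q(S)b+\sum_gq_g(S)v_g.$$

Horner's rule evaluates this with $D-1$ further products. □

## 6. Proofs of Technical Results

### 6.1. The prior

*Proof of Lemma 2.* Put $h=2\tau/n$.

(a) The density (5) is proportional to $\det(A)^{n/2}e^{-\operatorname{tr}A}\det(I+A/h)^{-n/2}$. The last factor is $\mathbb Ee^{-\operatorname{tr}\Theta A}$ for a Wishart matrix $\Theta$ with $n$ degrees of freedom and scale $I/(2h)$. So (5) is a mixture of Wishart laws with $n$ degrees of freedom and scales $\Sigma=(2I+2\Theta)^{-1}$.

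(b) The unordered eigenvalues of $A$ have density proportional to

$$\prod_{i<l}|\theta_i-\theta_l|\prod_iw(\theta_i),\qquad w(\theta)=\theta^{-(p+1)/2}e^{-\theta}(1+h/\theta)^{-n/2}. \tag{9}$$

By inversion invariance, the eigenvalues of $\tau A^{-1}$ have a density of the same form, with weight $\theta^{-(p+1)/2}e^{-\tau/\theta}(1+2\theta/n)^{-n/2}$. Since $\tau\le p^2$ and $n\ge8p$, both weights satisfy

$$w(\theta)/w(x)\le e^{3p}(4p/\theta)^{4p}\qquad\text{for }p\le x\le2p\le\theta.$$

For any real $z$, the geometric mean of $|x-z|$ over $x\in[p,2p]$ is at least $c(p+|z|)\ge c(p/\theta)|\theta-z|$. Condition on all eigenvalues but one, and bound the normalizing integral over $[p,2p]$ from below by Jensen's inequality. The conditional density at $\theta\ge2p$ is then at most

$$p^{-1}(C\theta/p)^p(4p/\theta)^{4p}.$$

Integrate from $C_1p$ to infinity, and take a union bound over the eigenvalues of both matrices. For large $C_1$ the total is at most $0.01$.

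(c) Given $A$, the matrix $\Lambda$ is Wishart with $n$ degrees of freedom and mean $\tau(I+hA^{-1})^{-1}$. On $\mathcal A$ we have $h\|A^{-1}\|\le C_1/4$, so (3) gives the claim.

(d) Write $\phi[x,y]$ for the divided difference of $\phi$, with $\phi[x,x]=\phi'(x)$. Integration by parts in (9) gives

$$\mathbb E\sum_i\phi(\theta_i)\Big(1-\frac{\tau}{\theta_i(\theta_i+h)}\Big)=\mathbb E\Big[\sum_{i\le l}\phi[\theta_i,\theta_l]-\frac{p+1}2\sum_i\frac{\phi(\theta_i)}{\theta_i}\Big]. \tag{10}$$

For $\phi(\theta)=\theta$ the right side vanishes. Therefore

$$\mathbb E\operatorname{tr}A=\mathbb E\sum_i\frac\tau{\theta_i+h}=-\frac{d\log Z}{d\log\tau}. \tag{11}$$

Next take $\phi(\theta)=\theta^2/(\theta+\sqrt\tau)$. Each summand on the left of (10) is at least $\theta_i-\sqrt\tau$. Put $u_i=\sqrt\tau/(\theta_i+\sqrt\tau)$ and $U=\sum_iu_i$. Then $\phi[\theta_i,\theta_l]=1-u_iu_l$ and $\phi(\theta_i)/\theta_i=1-u_i$. The bracket on the right of (10) equals

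$$\tfrac12U(p-U)+\tfrac12\sum_iu_i(1-u_i)\le p^2/8+p/8.$$

Thus $\mathbb E\operatorname{tr}A\le p^2/8+p/8+p\sqrt\tau$. Integrating (11) from $\tau/2$ to $\tau$ proves (d). □

### 6.2. The hidden Wishart matrix

*Proof of Lemma 3.* We have $A=AHA+\Pi^TG^{-1}\Pi$, where $G^{-1}$ is the compression of $A$ to $L$. The transcript determines $AHA$, and this formula parametrizes the matrices consistent with the transcript by the positive definite operators $G$ on $L$.

Up to terms determined by the transcript, $\operatorname{tr}A$ equals $\operatorname{tr}\Gamma G^{-1}$, and $\operatorname{tr}\Lambda A^{-1}$ equals $\operatorname{tr}\Lambda G$. Each revealed $b$ contributes a likelihood proportional to $\det(G)^{1/2}e^{-b^TGb/2}$. Once its round has ended, $b\in AV$ and $b^TGb=0$. This accounts for the exponential factor in (6).

It remains to follow the measure $\det(G)^{N/2}\mu_d(dG)$, starting from $N=0$. Fix the first column of a positive definite matrix $M$. Its Schur complement $M'$ is then a translate of its lower block, and $\det M$ is proportional to $\det M'$. By Fubini's theorem, conditioning on that column turns

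$$\det(M)^\alpha\mu_d(dM)\quad\text{into a multiple of}\quad\det(M')^{\alpha-1/2}\mu_{d-1}(dM').$$

There are three kinds of step.

- A product with $v\notin V$ reveals $G^{-1}\Pi v$, which is a column of $G^{-1}$ in a suitable basis. The new $G^{-1}$ is congruent to the Schur complement, through a matrix determined by that column. So $N$ increases by one.
- Revealing $b$ increases $N$ by one, through the likelihood.
- Revealing $A^{-1}b$ reveals $Gb$. If $b\notin AV$, this is a column of $G$, and the new $G$ is the Schur complement $G-Gbb^TG/(b^TGb)$. So $N$ decreases by one. If $b\in AV$, nothing changes.

This proves (6).

Let $J_N(\Lambda')$ be the integral of (6), which is finite for every real $N$. Let $M\succ0$ solve $M\Lambda'M=\Gamma$. The substitution $G\mapsto MG^{-1}M$ preserves $\mu_d$ and exchanges the two traces, so

$$J_N(\Lambda')=(\det\Gamma/\det\Lambda')^{N/2}J_{-N}(\Lambda').$$

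Hence the Laplace transform of (6) at $\Theta\succeq0$ is

$$\frac{J_N(\Lambda'+\Theta)}{J_N(\Lambda')}=\Big(\frac{\det\Lambda'}{\det(\Lambda'+\Theta)}\Big)^{N/2}\,\frac{J_{-N}(\Lambda'+\Theta)}{J_{-N}(\Lambda')}.$$

The first factor is the transform of $\sum_ig_ig_i^T$. The second is the transform of a positive definite random matrix $G'$. □

*Proof of Lemma 4.* By (4), $\mathbb E\exp(\frac12\operatorname{tr}\Lambda A^{-1})=Z(\tau/2)/Z(\tau)$. At the end of the experiment no vector is pending, $N\ge j=\lfloor p/2\rfloor$, and $d\ge p-j-K$. By (7),

$$\mathbb E\big[e^{\operatorname{tr}\Lambda G/2}\mid\text{transcript}\big]\ge2^{Nd/2}\ge2^{(p^2-1)/8-Kp/4}.$$

Since $A^{-1}=H+G$, Lemma 2(d) gives $\mathbb Ee^{\operatorname{tr}\Lambda H/2}\le2^{p\sqrt\tau+(p+1)/8+Kp/4}$. □

### 6.3. Accuracy costs trace

Put $\omega=p/\sqrt\tau$. While $b$ is pending, let $\rho$ be its Euclidean projection on $L$, and set

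$$x=\min\{1,\|\rho\|/\sqrt\tau\}.$$

During the rounds, $p/8\le j\le3p/8+1$ and $K\le p/4$. It follows that $N\ge p/8$ and $d-2\ge p/8$. We use the Chernoff bound

$$\mathbb P(\chi^2_l\le\epsilon p)\le(C\epsilon)^{p/16}\qquad(l\ge p/8). \tag{12}$$

**Lemma 10.** *Condition on a regular transcript with $b$ pending.*

*(i) For any line $F$ through the origin and any $\epsilon>0$, we have $\mathbb P(\operatorname{dist}(Gb,F)<\epsilon\omega x)\le(C\epsilon)^{p/16}$.*

*(ii) If $x<1$, then $\mathbb P(\|Gb\|\le C\omega x)\ge1/2$.*

*Proof.* (i) We may assume $x>0$. Use (7), and put $s_i=g_i^Tb$. These are independent centered Gaussians of variance $\nu^2=z/(1+z)$, where $z=\rho^T(2\Lambda_L)^{-1}\rho$ and $\Lambda_L$ is the compression of $\Lambda$ to $L$. On $\mathcal B$ we have $\nu^2\ge cx^2$.

Given $s_i$, the covariance of $g_i$ on $L\cap b^\perp$ is at least $I/(2C_2\tau)$. Condition on $G'$ and all the $s_i$, and project $Gb=G'b+\sum_is_ig_i$ onto $L\cap b^\perp\cap F^\perp$. The result is Gaussian in at least $d-2$ dimensions, with covariance at least $(\sum_is_i^2)I/(2C_2\tau)$.

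By Anderson's inequality, a nonzero mean only lowers the probability of a centered ball. So $\operatorname{dist}(Gb,F)^2$ stochastically dominates

$$c\,\omega^2x^2\,(\chi_N^2/p)(\chi^2_{d-2}/p).$$

If this is below $\epsilon^2\omega^2x^2$, then one of the two ratios is at most $C\epsilon$. Apply (12).

(ii) The vector field $G\mapsto G\rho\rho^TG$ on symmetric matrices has divergence $(d+1)\rho^TG\rho$. Integration by parts in (6) gives

$$\mathbb E\,(G\rho)^T\Lambda'(G\rho)=\rho^T\Gamma\rho+\tfrac12(N+d+1)\,\mathbb E\,\rho^TG\rho.$$

Put $R^2=\mathbb E\|G\rho\|^2$. Regularity and $N+d+1\le2p$ imply

$$\tau R^2/C_2\le C_1^2p^2\|\rho\|^2/\tau+p\|\rho\|R.$$

Hence $R\le Cp\|\rho\|/\tau=C\omega x$. Since $Gb=G\rho$, Markov's inequality finishes the proof. □

*Proof of Lemma 5.* Let $t=0$ be the time at which $b$ is revealed, and let $t=1,\dots,k+1$ follow the products. Let $t=-1$ be the time before the round, and put $x_{-1}=1$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the transcript at time $t$. Every event below includes the requirement that the transcript is regular at the latest time it mentions. Likewise, a random variable inside an expectation is set to zero when this requirement fails.

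*Step 1: bounds on observable progress.* Let $0\le t\le t'$ be stopping times in the round, let $\epsilon<1$, and let $F$ be a line known at time $t$. Then

$$\mathbb P_t\Big(x_{t'}<\epsilon x_t,\ \ \operatorname{dist}\big((H_{t'}-H_t)b,F\big)\le\epsilon\omega x_t\Big)\le(C\epsilon)^{p/16}. \tag{13}$$

Indeed, $G_tb=(H_{t'}-H_t)b+G_{t'}b$. On the event in (13), Lemma 10(ii) at time $t'$ gives $\operatorname{dist}(G_tb,F)<C\epsilon\omega x_t$ with conditional probability at least $1/2$. Lemma 10(i) at time $t$ then gives (13).

A product with $v$ adds $uu^T$ to $H$, where $u=\Pi v/\|\Pi v\|_A\in L$. Taking $t'=t+1$ and $F=\operatorname{span}(\Pi v)$ in (13) yields

$$\mathbb P_t(x_{t+1}<\epsilon x_t)\le(C\epsilon)^{p/16}. \tag{14}$$

This also holds for $t=-1$. If $x_0<\epsilon$, Lemma 10(ii) gives $b^TG_0b\le\|\rho_0\|\|G_0b\|\le C\epsilon^2p$ with conditional probability at least $1/2$. But before $b$ is revealed, $b^TG_0b$ has the $\chi_d^2$ law, because $A^{1/2}G_0A^{1/2}$ is a projection of rank $d$. So (12) applies. In particular, $x_t>0$ almost surely at regular times.

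The matrix $H_{t'}-H_t$ is positive semidefinite with range in $L_t$. Therefore $\|(H_{t'}-H_t)b\|\le\|\rho_t\|\operatorname{tr}(H_{t'}-H_t)$. When $x_t<1$, (13) thus gives

$$\mathbb P_t\big(x_{t'}<\epsilon x_t,\ \ \tau\operatorname{tr}(H_{t'}-H_t)\le\epsilon p\big)\le(C\epsilon)^{p/16}. \tag{15}$$

*Step 2: division into stages.* Put $s=p/64$, and let $\epsilon_0$ be a small constant to be chosen. Set $t_0=-1$, and let $t_{l+1}$ be the first time after $t_l$ at which $x_t<\epsilon_0x_{t_l}$. Define

$$Y_l=(x_{t_l}/x_{t_{l+1}})^s\exp\{-C_3\tau\operatorname{tr}(H_{t_{l+1}}-H_{t_l})\},$$

with $Y_l=0$ if $t_{l+1}$ does not occur in the round.

Let $M_l$ be the largest one-step ratio $x_t/x_{t+1}$ over regular steps from time $t_l$ on. Then $x_{t_l}/x_{t_{l+1}}\le M_l/\epsilon_0$. Integrating the tail bound (14) and summing over at most $k+2\le p$ steps gives $\mathbb E_{t_l}M_l^{2s}\le C^p$. In particular, $\mathbb E_{-1}Y_0\le(C/\epsilon_0)^p$.

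For $l\ge1$ we have $x_{t_l}<1$. By Cauchy–Schwarz and (15),

$$\mathbb E_{t_l}Y_l\le\epsilon_0^{-p/64}\,C^p\big[(C\epsilon_0)^{p/16}+e^{-2C_3\epsilon_0p}\big]^{1/2},$$

where $C$ does not depend on $\epsilon_0$ or $C_3$. Choose $\epsilon_0$ small, and then $C_3$ large, so that this is at most $1/2$.

If $J$ stages are completed, then $x_{k+1}\ge\epsilon_0x_{t_J}$. Summing over the possible values of $J$ gives

$$\mathbb E_{-1}\big[x_{k+1}^{-s}e^{-C_3\tau\Delta}\big]\le\epsilon_0^{-s}\sum_{J\ge0}\mathbb E_{-1}\prod_{l<J}Y_l\le C^p.$$

Finally, Lemma 10(i) gives $\mathbb E_{k+1}(x_{k+1}/y)^s\le C^p$. The lemma follows by conditioning at time $k+1$. □

### 6.4. Removing the summary

*Proof of Theorem 6.* Fix one solver, and let $y_i$ and $\ell^{(i)}$ refer to round $i$. The value $y_i$ is determined by the transcript at the end of that round, because $A^{-1}b$ has then been revealed. We may therefore apply Lemma 5 successively to get

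$$\mathbb E\Big[\mathbf 1_{\rm regular}\;e^{-C_3\tau\operatorname{tr}H}\prod_{i=1}^Ky_i^{-p/64}\Big]\le C^{Kp},$$

where $H$ is taken at the end of the experiment.

On $\mathcal B$ we have $\operatorname{tr}\Lambda H\ge\tau\operatorname{tr}H/C_2$. Choose $\alpha\in(0,1)$ with $\alpha C_3=(1-\alpha)/(2C_2)$. Hölder's inequality and Lemma 4 give

$$\mathbb E\Big[\mathbf 1_{\rm regular}\prod_iy_i^{-\alpha p/64}\Big]\le e^{CKp+p\sqrt\tau}.$$

After the last product of a round, $\widehat x\in V$, and $Hb$ is the point of $V$ closest to $A^{-1}b$ in the $A$-norm. So on $\mathcal A$,

$$\ell^{(i)}\ge\frac{b^TGb}p\ge\frac{\|Gb\|^2}{p\|A^{-1}\|}\ge\frac{y_i^2}{C_1}.$$

Set $a=\alpha/128$. Given $A$, the losses $\ell^{(i)}$ are independent and identically distributed, and they are independent of $\Lambda$. By Lemma 2(c),

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathbb E(\ell^{-ap}\mid A)^K\big]\le2\,\mathbb E\Big[\mathbf 1_{\mathcal A\cap\mathcal B}\prod_i(\ell^{(i)})^{-ap}\Big]\le e^{CKp+p\sqrt\tau}.$$

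Sum over the $2^m$ solvers and take $K$th roots, using Jensen's inequality. The left side of (8) is at most $\exp\{Cp+(p\sqrt\tau+m)/K\}$. The result follows because $K\ge p/(8(k+1))$. □

From now on, set $\kappa_0=36C_1^2$ and $\tau=\kappa_0p^2/\kappa$, and write

$$E=1+(k+1)(\kappa^{-1/2}+m/p^2).$$

The right side of (8) is at most $e^{CpE}$. Once its randomness is fixed, an algorithm with an $m$-bit summary is a family of $2^m$ solvers, one of which is selected before $b$ is drawn.

*Proof of Corollary 7.* We may assume $k+1\le p/24$. Take $n=8p$, draw $A$ from (5), and let $b\sim N(0,A)$. With probability at least $0.4$, the event $\mathcal A$ holds, the algorithm succeeds, and $b^TA^{-1}b\le20p$. In that case $\ell\le20\epsilon^2$. Theorem 6 gives $0.4\,(20\epsilon^2)^{-ap}\le e^{CpE}$, so $\log(1/\epsilon)\le CE$. □

*Proof of Theorem 1.* Proposition 8 gives the converse, so we prove (2).

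*The statistical term.* Take $\Sigma=I$, and draw $\beta^*$ uniformly from the ball of radius $r'=\min\{r,\sigma\sqrt{p/n}\}$. The mutual information between $\beta^*$ and the data is at most $p/2$. By the continuous form of Fano's inequality (Duchi & Wainwright, 2013), every estimator satisfies

$$\mathbb P(\|\widehat\beta-\beta^*\|<r'/8)\le\frac{p/2+\log2}{p\log8}<\frac12.$$

Let $\eta=e^{-C_4E}$, with $C_4$ chosen below. If $\sigma^2p/n\ge r^2\eta/400$, this already proves (2). Assume from now on that $\sigma^2p/n<r^2\eta/400$.

*The computational term.* Draw $\Sigma$ from the prior in Lemma 2(a), and put $A=\mathbb X^T\mathbb X$. Given $\Sigma$, draw $\beta^*$ uniformly from $\{\|\beta\|_\Sigma\le r\}$, independently of $\mathbb X$. Let $\mathcal G$ be the event that $\mathcal A$ holds, the inequalities in (3) hold, and

$$\|\beta^\circ-\beta^*\|_S^2\le r^2\eta/4.$$

The left side has mean $\sigma^2p/n$, so $\mathbb P(\mathcal G)\ge0.97$. On $\mathcal G$, the eigenvalues of $\Sigma$ lie between $\tau/(4C_1pn)$ and $9C_1p/n$. These two numbers have ratio $\kappa$. After a fixed rescaling of the covariates and coefficients, which does not change the risk, the parameters therefore lie in $\mathcal C(\kappa,r)$.

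Put $\gamma=\sqrt{p/n}/r$, $b=\gamma\mathbb X^TY$ and $\widehat x=\gamma\widehat\beta$. The online stage is then a solver with loss

$$\ell=\|\widehat\beta-\beta^\circ\|_S^2/r^2.$$

We compare the law of $b$ with $N(0,A)$. Condition on $(\Sigma,\mathbb X)$ satisfying (3), and consider $z=A^{-1/2}b=\gamma A^{1/2}\beta^\circ$. It is the sum of $\gamma A^{1/2}\beta^*$ and independent noise. The first summand is uniform on an ellipsoid containing the ball of radius $\sqrt p/3$, and hence the cube $[-1/3,1/3]^p$. So $z$ has density at most $(3/2)^p$.

On $\mathcal G$ we have $\|z\|\le3\sqrt p$. On that ball, the density of $z$ is at most $C^p$ times the standard Gaussian density. Theorem 6 now gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\ell^{-ap}\big]\le e^{CpE},$$

with $C$ independent of $C_4$. For large $C_4$, Markov's inequality yields $\mathbb P(\mathcal G,\ \ell\le\eta)\le e^{-p}$.

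Thus, with probability at least $0.9$, the event $\mathcal G$ holds and $\ell>\eta$. Then $\|\widehat\beta-\beta^*\|_S\ge r\sqrt\eta/2$, and so

$$\|\widehat\beta-\beta^*\|_\Sigma^2\ge r^2\eta/16.$$

Averaging over the prior gives a pair in $\mathcal C(\kappa,r)$ for which this has probability at least $0.9$. Since $\sigma^2p/n<r^2\eta/400$, this proves (2). □

## 7. Conclusion

We have proved a lower bound that applies to every way of combining a stored summary of the covariance with gradient evaluations. It determines the minimax tradeoff, up to constants in front and in the exponent, when $m\le p^2/\sqrt\kappa$ and when $m\ge Cp^2\log\kappa$. For each fixed $\kappa\ge\kappa_0$, Proposition 8 matches it for all $m$, with constants depending on $\kappa$. It also shows that some structural assumption, such as the diagonal dominance used by Shender & Lafferty (2013), is necessary for a small summary to improve the worst-case rate.

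Two questions remain. First, for large $\kappa$ our bounds do not match when $p^2/\sqrt\kappa\ll m\ll p^2\log\kappa$. Proposition 9 does not close this gap, since it gives no control of precision. Our argument stops at $mk\asymp p^2$ because $p$ products reveal the matrix, and a similar threshold is a known barrier for function inversion with preprocessing (Corrigan-Gibbs & Kogan, 2019). Second, our online stage reaches the design only through full gradients. Procedures that also read individual observations, such as stochastic gradient methods, need a different argument.
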